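# A Critical Horizon for Learning High Relative Degree Constraints on Black-Box Systems Without Violations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when a black-box system can be trained without ever violating an affine state constraint of relative degree $r\ge2$. We study deterministic Lipschitz systems with $n$ exactly measured states and bounded inputs that may switch arbitrarily fast. The effect of the input on the internal states is assumed to be dominated by its effect on the $r$-th derivative of the constrained output. Episodes last $T$ time units and start at arbitrary states of a bounded set from which some input keeps a safety margin $\delta$. The learner has no model, simulator, safe set or backup controller. We give an explicit critical horizon $\tau$. If $T\le\tau$, a shield prevents every violation from the first episode on, for any reinforcement learning algorithm. Under this shield, a suitable learner comes within $\delta$ of the best reward attainable with margin $\delta$. If $T>\tau$, the minimax number of violating episodes is $\Theta(\delta^{-(n-1)})$. This last statement is proved for $n>r$, and for $n=r\ge3$ when the Lipschitz bound is at least $4$.

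## I. Introduction

A safety guarantee that starts after training does not protect a robot that learns on hardware. The difficulty is greatest for constraints of high relative degree. The input acts on the constrained output only through several integrations, so a violation can become inevitable long before it is observed.

Bouvier, Nagpal and Mehr [1] extended POLICEd RL [2] to such constraints. They certify a trained policy by evaluating the black-box dynamics at the vertices of a buffer, given a bound on the nonlinearity. Their guarantee covers trajectories that enter the buffer, for as long as they respect its other bounds. It does not cover every state that could be saved, and it does not address the optimality of the reward. They leave safety during training as an open question.

Existing guarantees rely on additional knowledge or on large inputs. High relative degree control barrier functions (CBFs) [3], [4] use a model. The model-free CBFs of [5] handle any relative degree, but they assume control affine dynamics with a sign-definite gain and do not prescribe an input bound. Work [6] avoids violations using partial knowledge of the input matrix, and work [7] starts from a given CBF. Safe exploration [8] and recovery-based shielding [9] start from a known invariant set. Work [8] allows noise and needs no resets, but its optimality is relative to the safe policies connected to those already certified. On the negative side, Saligrama [10] bounds from below the regret of safe controllers that must commit before they can identify the system.

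These results do not say when a learner with bounded inputs and no safety prior can protect the same states as a controller that knows the dynamics. Nor do they say how many violations it must pay when it cannot. We answer both questions for a class of Lipschitz systems with exact state measurements.

Our starting point is *braking*, the input that minimizes $y^{(r)}$ at the current state. Breeden and Panagou [4] use this law and its peak output to build an inner approximation of the safe set of a known system. Braking can be found on the fly, with short test inputs as in [12]. However, the dynamics can turn an early braking action into a later increase of $y$. We compute the shortest time $\tau$ in which a system of our class can produce this reversal. Up to $\tau$, no input does better than braking, so safety requires no model. Past $\tau$, the correct first action depends on dynamics that the learner has not yet met.

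We make three contributions, under Assumptions 1 and 2 below.

1. We design a shield that has no violations when $T\le\tau$, or for any $T$ if the output peaks within time $\tau$ under braking. It overrides the policy at a state with margin $\delta$ in only $O(\delta^{-n})$ episodes. It also permits learning a reward within $\delta$ of the global optimum with that margin.
2. We prove that $\tau$ is exact when $n>r$, and when $n=r\ge3$ with Lipschitz bound at least $4$. For every $T>\tau$, every learner has $\Omega(\delta^{-(n-1)})$ violating episodes on some system.
3. We give a learner with $O(\delta^{-(n-1)})$ violating episodes for every $T$ and every $n\ge3$. The exponent does not depend on the number of inputs.

Several of our tools are classical. Comparing solutions through the sign of an impulse response is Chaplygin's method, whose range of validity was studied by Azbelev [11]. Switching to a backup maneuver is the principle of shielding [13]. Optimistic planning with a covering argument appears in [14], and in continuous time in [15]. The early decision in our lower bound is a commitment in the sense of [10].

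Section II states the problem. Section III gives the main theorem and the shield. Section IV treats horizons beyond $\tau$, and Section V works out examples. The Appendix studies the equation defining $\tau$.

*Notation:* We write $\|\cdot\|$ for the maximum norm, $e_i$ for the $i$-th basis vector, and $s_{i:j}$ for components $i$ to $j$ of $s$. Positive constants $c$ and $C$ may change from line to line. They may depend on $r,n,\mathcal U,L,M,\kappa,T$ and on the reward, but not on $\delta$ or on the unknown system.

## II. Framework

We work in the coordinates of [1], where the first $r$ states are the output $y=s_1$ and its derivatives:

$$\dot s=f(s,u),\qquad f_i(s,u)=s_{i+1}\ \text{ for } i<r. \tag{1}$$

Here $s\in\mathbb R^n$ and $2\le r\le n$. Inputs are measurable and take values in a compact set $\mathcal U\subset\mathbb R^m$ with at least two points. The functions $f_r,\dots,f_n$ are unknown and need not be affine in $u$. After shifting the output, the constraint is

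$$y(t)\le0\quad\text{for all } t\in[0,T]. \tag{2}$$

**Assumption 1.** For known $L\ge1$ and $M>0$, and all $s,s',u,u'$, we have $\|f(0,u)\|\le M$ and

$$\|f(s,u)-f(s',u')\|\le L\|s-s'\|+M\|u-u'\|.$$

The condition $L\ge1$ is forced by $f_1=s_2$.

**Assumption 2.** For a known $\kappa\ge0$, all $i>r$, and all $s,u,u'$,

$$|f_i(s,u)-f_i(s,u')|\le\kappa\,|f_r(s,u)-f_r(s,u')|.$$

Assumption 2 is void when $n=r$. It holds with $\kappa=0$ when the input does not enter the internal dynamics. On compact sets, it holds for any single-input control affine system whose gain on $y^{(r)}$ does not vanish, such as the inverted pendulum of [1] near the vertical. Section V shows that it cannot be dropped. We denote by $\mathcal F$ the class of systems (1) satisfying both assumptions.

**Definition 1.** A pair $(t,s)$ is *$\delta$-viable* for $f$ if some input keeps $y\le-\delta$ on $[t,T]$, starting from $s$ at time $t$. It is *reachable* if some trajectory of $f$ with $\|s(0)\|\le1$ is at $s$ at time $t$.

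Training is an infinite sequence of episodes of length $T$ on one system $f\in\mathcal F$. We fix $\delta\in(0,1]$ and call an initial state *admissible* if $\|s(0)\|\le1$ and $(0,s(0))$ is $\delta$-viable. A *learner* knows $\mathcal F$, $T$ and $\delta$, and observes the state exactly. It chooses inputs causally from the current and past episodes, possibly at random, and it has no other access to $f$.

**Problem 1.** Determine

$$N(\delta):=\inf_{\text{learner}}\ \sup\ \mathbb E\big[\text{number of episodes violating (2)}\big],$$

where the supremum is over $f\in\mathcal F$ and all sequences of admissible initial states.

A controller that knows $f$ has no violations. Thus $N(\delta)$ counts only the violations caused by the black box.

## III. Reinforcement Learning Without Violations

### A. Critical Horizon

Let $\varphi:[0,\infty)\to\mathbb R^n$ solve $\dot\varphi=E(\varphi)$, where

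$$E_i(w):=\begin{cases}w_{i+1}, & i<r,\\ -L\|w\|, & i=r,\\ L\|w\|, & i>r,\end{cases}\qquad \varphi_i(0):=\begin{cases}0, & i<r,\\ 1, & i=r,\\ \kappa, & i>r.\end{cases} \tag{3}$$

This describes a unit impulse on $y^{(r)}$ that the dynamics oppose as strongly as our assumptions allow. By Lemma 7 in the Appendix, $\varphi_1$ has exactly one positive zero.

**Definition 2.** The *critical horizon* $\tau$ is the positive zero of $\varphi_1$.

We can now state our main result.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold.*

*(a) If $T\le\tau$, then $N(\delta)=0$ for all $\delta\in(0,1]$.*

*(b) Suppose that*

$$n>r,\qquad\text{or}\qquad n=r\ge3\ \text{ and }\ L\ge4. \tag{4}$$

*If $T>\tau$, then for all sufficiently small $\delta$,*

$$c\,\delta^{-(n-1)}\le N(\delta)\le C\,\delta^{-(n-1)}.$$

Put plainly, ignorance of the dynamics causes no violation up to the critical horizon. Any longer horizon forces a number of violations that diverges as the margin shrinks, with an exponent that does not depend on $T$.

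*Proof.* Lemma 2 shows that braking is optimal for every $f\in\mathcal F$ when $T\le\tau$. Part (a) then follows from Theorem 2(a). The lower bound in (b) is Lemma 4. Since (4) implies $n\ge3$, the upper bound is Lemma 5. ∎

### B. Controller Design

Define the *braking field* $\bar f(s):=f(s,u^*)$, where $u^*$ minimizes $f_r(s,\cdot)$. By Assumption 2, it does not depend on the choice of minimizer. By Lemma 1 below, it is Lipschitz.

Let $W_f(t,s)$ be the maximum of $y$ over $[t,T]$ along the solution of $\dot s=\bar f(s)$ from $(t,s)$. By Grönwall's inequality, $W_f$ is $C$-Lipschitz in $s$.

**Definition 3.** *Braking is optimal* for $f$ if, for every $\varepsilon>0$, every reachable $\varepsilon$-viable pair satisfies $W_f(t,s)\le-\varepsilon$.

Our controllers act at the multiples of a sampling period $\eta<1$. We choose $\eta\in[c_*\delta/2,\,c_*\delta]$ with $T/\eta$ an integer, where $c_*$ is a sufficiently small constant. Fix a finite $\eta$-net of $\mathcal U$. A period is *probed* if its first $\eta^2$ time units are spent applying the points of this net in turn, for equal durations. We use probed periods in two ways.

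- To *brake*, we hold for the rest of the period the net point that gave the smallest increment of $s_r$.
- To *follow* an input $\hat u$, we apply $\hat u(t)$ for the rest of the period.

Let $\mathcal G\subseteq\mathcal F$ be a known class containing $f$. In episode $k$, a model $g\in\mathcal G$ is *consistent* if it reproduces the trajectories of all earlier episodes from their initial states and inputs. The true system is always consistent. Set

$$\overline W_k(t,s):=\sup\{W_g(t,s): g\text{ consistent}\}.$$

The *shield* starts each episode in nominal mode, where an arbitrary nominal controller chooses the input. At each sampling instant $t<T$, including $t=0$, it applies two rules.

- In nominal mode, if $\overline W_k(t,s(t))>-\delta/2$, it starts braking. We call this a *takeover*.
- While braking, if $\overline W_k(t,s(t))\le-3\delta/4$, it returns to nominal mode.

The reward of an episode is $\int_0^TR(t,s,u)\,dt$, where $R$ is known, continuous, and uniformly Lipschitz in $s$. Let $J_\delta(s(0))$ be the supremum of this reward over all inputs that keep $y\le-\delta$ for the true system.

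**Theorem 2.** *Let $T>0$ and assume that braking is optimal for every member of $\mathcal G\subseteq\mathcal F$. For any $f\in\mathcal G$ and any sequence of admissible initial states, the shield has the following properties.*

*(a) For any nominal controller, $y\le-\delta/4$ throughout every episode.*

*(b) For any nominal controller, at most $C\delta^{-n}$ episodes contain a takeover at a $\delta$-viable pair.*

*(c) There is a nominal controller, with no knowledge of $f$, whose shielded reward is at least $J_\delta(s(0))-\delta$ in all but $C\delta^{-n}$ episodes.*

Outside finitely many episodes, the shield therefore leaves untouched any policy that keeps the margin $\delta$. The comparison in (c) is with all inputs that keep this margin, and it requires no connectedness assumption.

### C. Supporting Lemmata

Every concatenation of trajectories of members of $\mathcal F$, or of their braking fields, that starts in the unit ball stays in

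$$\mathcal X:=\{s:\|s\|\le(1+MT)e^{LT}\}$$

on $[0,T]$. We fix $S$ bounding both $\|s\|$ and $\|g(s,u)\|$ for all $s\in\mathcal X$, $u\in\mathcal U$ and $g\in\mathcal F$.

The minimizing input may jump as the state varies, but the braking field does not.

**Lemma 1.** *Let $f,g\in\mathcal F$. If $\|f(s,u)-g(s',u)\|\le\varepsilon$ for all $u$, then $\|\bar f(s)-\bar g(s')\|\le(3+2\kappa)\varepsilon$. In particular, $\bar f$ is $(3+2\kappa)L$-Lipschitz.*

*Proof.* Let $u'$ minimize $g_r(s',\cdot)$. Then $f_r(s,u')$ exceeds the minimum of $f_r(s,\cdot)$ by at most $2\varepsilon$. Assumption 2 gives $\|f(s,u')-\bar f(s)\|\le2(1+\kappa)\varepsilon$. We also have $\|f(s,u')-\bar g(s')\|\le\varepsilon$. ∎

We next show that no input can undercut braking within the critical horizon.

**Lemma 2.** *Let $s$ be a trajectory of $f\in\mathcal F$, and let $\bar s$ be the braking trajectory with $\bar s(t_0)=s(t_0)$. Then $s_1\ge\bar s_1$ on $[t_0,t_0+\tau]$.*

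*Consequently, braking is optimal for $f$ if, at every reachable pair $(t,s)$ that is viable with a positive margin, the maximum defining $W_f(t,s)$ is attained by time $t+\tau$. This condition always holds when $T\le\tau$.*

*Proof.* Call a measurable matrix function $A(t)$ *allowed* if its row $i$ equals $e_{i+1}^\top$ for $i<r$ and has $\ell^1$-norm at most $L$ for $i\ge r$. Let

$$\mathcal K:=\{b:\ b_{1:r-1}=0,\ b_r=1,\ |b_i|\le\kappa\text{ for }i>r\}.$$

A *response* is a solution of $\dot w=A(t)w$ with $A$ allowed and $w(0)\in\mathcal K$. Let $\tau^*$ be the supremum of the times $t$ such that all responses satisfy $w_1\ge0$ on $[0,t]$. Responses obey $\|w(t)\|\le(1+\kappa)e^{Lt}$. Hence $w_r\ge0$ for a uniform positive time, and $\tau^*>0$.

Suppose that measurable functions $p$ and $w$ satisfy

$$p_i=w_{i+1}\ \text{ for } i<r,\qquad \|p\|\le L\|w\|. \tag{5}$$

Then $p=Aw$ for an allowed $A$. Indeed, let $j$ be the first index with $|w_j|=\|w\|$, and take $(p_i/w_j)e_j^\top$ as row $i\ge r$, or the zero row if $w=0$. In particular, $\varphi$ is a response, so $\tau^*\le\tau$ by Lemma 7.

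The allowed matrices are invariant under time shifts. Variation of constants therefore gives the following implication, for $p$ as in (5), bounded $\sigma(t)\ge0$ and $b(t)\in\mathcal K$:

$$w(0)=0,\quad \dot w=p+\sigma b\quad\Longrightarrow\quad w_1\ge0\ \text{ on }[0,\tau^*]. \tag{6}$$

We now show that $\tau^*=\tau$. Let $w$ be any response. If $n=r$, set $\tilde w:=w$. Otherwise, set $\tilde w:=(w_{1:r},\psi,\dots,\psi)$, where

$$\dot\psi=L\max\{\|w_{1:r}\|,\psi\},\qquad\psi(0)=\kappa.$$

The function $D:=\max\{0,\|w_{r+1:n}\|-\psi\}$ satisfies $D(t)\le L\int_0^tD$, so it vanishes. In both cases $\|\tilde w\|\ge\|w\|$, and thus

$$\dot{\tilde w}=E(\tilde w)+\sigma e_r,\qquad\sigma:=\dot w_r+L\|\tilde w\|\ge0.$$

Apply (6) to $\tilde w-\varphi$, with $p=E(\tilde w)-E(\varphi)$ and $b=e_r$. This yields $w_1\ge\varphi_1$ on $[0,\tau^*]$. If $\tau^*<\tau$, then all responses satisfy $w_1(\tau^*)\ge\varphi_1(\tau^*)>0$. They are uniformly Lipschitz on bounded intervals, so their first components stay positive for a uniform time after $\tau^*$. This contradicts the definition of $\tau^*$.

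Finally, let $w:=s-\bar s$ and write

$$\dot w=\big[f(s,u)-f(\bar s,u)\big]+\big[f(\bar s,u)-\bar f(\bar s)\big].$$

The first bracket satisfies (5). By the definition of $\bar f$ and Assumption 2, the second equals $\sigma b$ with $\sigma\ge0$ and $b\in\mathcal K$. Implication (6) proves the first claim.

If the braking trajectory peaks at a time $t'\le t+\tau$, then every trajectory from $(t,s)$ has $y(t')\ge W_f(t,s)$. The second claim follows. ∎

It remains to quantify what probing reveals. Let $\mathcal D_k$ be the set of states visited during the probed periods of episodes before $k$. Set $d_k(s):=\min\{1,\operatorname{dist}(s,\mathcal D_k)\}$, with $d_k=1$ if $\mathcal D_k$ is empty. For a time interval $I$ of episode $k$, define

$$\Delta_k(I):=\int_Id_k(s(t))\,dt.$$

**Lemma 3.** *Let $g$ be consistent in episode $k$.*

*(i) Suppose the controller follows $\hat u$ on $I=[0,t']$. Then the trajectory of $g$ under $\hat u$ from $s(0)$ stays within $C(\eta+\Delta_k(I))$ of the actual trajectory on $I$.*

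*(ii) Suppose the controller brakes on $I=[t,t']$. Then the braking trajectory of $g$ from $(t,s(t))$ stays within $C(\eta+\Delta_k(I))$ of the actual trajectory on $I$. For $g=f$, the bound is $C\eta$.*

*Proof.* Take a probed period of an earlier episode and a net point $u'$. By consistency, $g(s',u')=f(s',u')$ at some state $s'$ of that period. All states of that period are within $S\eta$ of $s'$. Assumption 1 therefore gives

$$\|g(s,u)-f(s,u)\|\le C(\eta+d_k(s))\quad\text{on }\mathcal X\times\mathcal U. \tag{7}$$

Probes occupy a total time of at most $T\eta$. In case (i), we obtain $\int_I\|\dot s-g(s,\hat u)\|\le C(\eta+\Delta_k(I))$, and Grönwall's inequality concludes.

In case (ii), each measured difference quotient of $s_r$ is within $LS\eta$ of the corresponding value $f_r(s,u')$, for every state $s$ of the current period. The selected net point thus minimizes $f_r(s,\cdot)$ up to $(2LS+M)\eta$. By Assumption 2, $\|\dot s-\bar f(s)\|\le C\eta$ outside the probes. Hence $\int_I\|\dot s-\bar f(s)\|\le C\eta$. By (7) and Lemma 1, $\|\bar g-\bar f\|\le C(\eta+d_k)$ on $\mathcal X$. Grönwall's inequality gives both bounds. ∎

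*Proof of Theorem 2.* (a) Each nominal period starts at a pair with $W_f\le\overline W_k\le-\delta/2$. During this period, the state stays within $2S\eta$ of the braking trajectory from that pair. Hence $y\le-\delta/2+C\eta$ during the period, and $W_f\le-\delta/2+C\eta$ at its end.

A takeover either follows such a period or occurs at $t=0$. In the latter case, $W_f\le-\delta$ because braking is optimal. By Lemma 3(ii), $y\le-\delta/2+C\eta$ for as long as braking continues. Taking $c_*$ small proves (a).

(b) Call episode $k$ *informative* if it visits a state with $d_k>\eta/T$ during a probed period. Choosing one such state from each informative episode gives an $\eta/T$-separated subset of $\mathcal X$. There are therefore at most $C\delta^{-n}$ informative episodes. We claim that

> (∗) if a takeover occurs at $(t,s)$ and $W_g(t,s)\le-3\delta/4$ for some consistent $g$, then the episode is informative.

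Suppose otherwise, and let $I=[t,t']$ be the braking interval that follows. Then $\Delta_k(I)\le\eta$. Let $g'$ be any consistent model. By Lemma 3(ii), the braking trajectories of $g$ and $g'$ from $(t,s)$ both stay within $C\eta$ of the actual trajectory on $I$. The output for $g'$ is thus at most $-3\delta/4+C\eta$ on $I$.

If $t'<T$, the return rule gives $W_{g'}(t',s(t'))\le-3\delta/4$. Since $W_{g'}$ is Lipschitz, the output bound extends to $[t',T]$. Hence $\overline W_k(t,s)\le-3\delta/4+C\eta\le-\delta/2$, which contradicts the takeover. This proves (∗). Part (b) follows by taking $g=f$.

(c) Before each episode, consider all pairs of a consistent model $g$ and an input $\hat u$ whose predicted trajectory $\hat s$ keeps $y\le-\delta$. The nominal controller picks a pair whose predicted reward is within $\delta/2$ of the supremum, and follows $\hat u$. Since $f$ is consistent, this predicted reward is at least $J_\delta(s(0))-\delta/2$.

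All periods are now probed, so an episode that is not informative has $\Delta_k([0,T])\le\eta$. Suppose that such an episode has a first takeover at time $t$. Lemma 3(i) gives $\|s(t)-\hat s(t)\|\le C\eta$. The pair $(t,\hat s(t))$ is reachable and $\delta$-viable for $g$. Hence $W_g(t,s(t))\le-\delta+C\eta\le-3\delta/4$, which contradicts (∗).

There is therefore no takeover. The state stays within $C\eta$ of $\hat s$, and the input differs from $\hat u$ for a time of at most $T\eta$. The reward is within $C\eta\le\delta/2$ of its prediction. ∎

## IV. Beyond the Critical Horizon

### A. Unavoidable Violations

When $T>\tau$, two systems can agree at the start of an episode and yet require opposite inputs during that time. We place one such choice in each of many disjoint tubes. Our systems are time-invariant, so the increasing output $y$ serves as a clock along each tube.

**Lemma 4.** *If (4) holds and $T>\tau$, then $N(\delta)\ge c\,\delta^{-(n-1)}$ for all sufficiently small $\delta$.*

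*Proof.* **Step 1: two linear systems.** Let $b:=\varphi(0)$. Let $A^0$ have rows $e_{i+1}^\top$ for $i<r$ and zero rows for $i\ge r$.

By Lemma 7, $\varphi_1(T)<0$ and $\|\varphi\|=\|\varphi_{2:n}\|$. We may therefore use an index $j\ge2$ in the construction following (5). This gives $\dot\varphi=A(t)\varphi$ for an allowed $A$ whose first column is zero.

Set the rows $i\ge r$ of $A$ to zero for $t$ below a small positive number. Then mollify them and multiply them by a factor slightly less than $1$. These changes can be made arbitrarily small in $L^1(0,T)$, so they change the solution at time $T$ arbitrarily little. We obtain an allowed matrix function $A^1$ on $\mathbb R$ with the following properties:

- $A^1$ is Lipschitz in $t$ and its first column is zero;
- its rows $i\ge r$ have $\ell^1$-norm at most some $L'<L$;
- $A^1(t)=A^0$ for $t\le a_0$, where $0<a_0<T$;
- the solution of $\dot w=A^1w$ with $w(0)=b$ has $w_1(T)<0$.

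For $\omega\in\{0,1\}$, let $\Phi^\omega$ be the transition matrix of $A^\omega$, and set $K^\omega(t):=e_1^\top\Phi^\omega(T,t)b$. Then $K^0(0)=T^{r-1}/(r-1)!>0$ and $K^1(0)<0$. Choose $a\in(0,a_0/3)$ and $\mu>0$ such that

$$K^0\ge\mu\quad\text{and}\quad K^1\le-\mu\quad\text{on }[0,3a]. \tag{8}$$

Let $\zeta\ge0$ be a nonzero Lipschitz function supported in $[2a,3a]$. By (8), we can define $\beta^\omega$ through

$$\beta^\omega\int_0^TK^\omega\zeta=\int_0^T|K^\omega|-\frac{\mu a}{2}. \tag{9}$$

Let $\lambda:\mathcal U\to[-1,1]$ be an affine function attaining both $-1$ and $1$. All these objects are now fixed.

We will choose a small constant $\varepsilon>0$ and set

$$\alpha:=\frac{4\delta}{\mu a},\qquad h:=\frac{\alpha}{\varepsilon}.$$

We take $\delta$ small enough that $\alpha\le h\le\varepsilon$. In Steps 2 to 4, the constants do not depend on $\varepsilon$.

**Step 2: tubes.** Let $\rho:=1/(2T+2)$. For $\xi\in\mathbb R^n$ with $\xi_1=0$ and $\|\xi-\rho e_2\|\le\varepsilon$, set $x^\xi(t):=e^{A^0(t-T)}\xi$. On $[-1,T+1]$, we have

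$$x^\xi(t)=\rho(t-T)e_1+\rho e_2+O(\varepsilon),\qquad\dot x^\xi(t)=\rho e_1+O(\varepsilon).$$

For small $\varepsilon$, we have $\|x^\xi(0)\|\le1$. Moreover, each curve is a graph over $y\in Y:=[-\rho(T+\frac12),\frac\rho2]$, and $Y$ contains $x_1^\xi([0,T])$.

For $y\in Y$, let $\theta^\xi(y)$ be the time at which $x^\xi_1=y$, and let $\gamma^\xi(y):=x^\xi_{2:n}(\theta^\xi(y))$. Extend both functions to $\mathbb R$ by their values at the endpoints of $Y$. Then $\theta^\xi$ is $C$-Lipschitz and $\gamma^\xi$ is $C\varepsilon$-Lipschitz.

On $Y$, all the $\gamma^\xi$ solve the same equation $d\gamma/dy=(A^0s)_{2:n}/s_2$, where $s=(y,\gamma)$, with $\gamma^\xi(0)=\xi_{2:n}$. Its right-hand side is Lipschitz on bounded sets where $s_2\ge\rho/2$. Grönwall's inequality gives

$$\|\gamma^\xi(y)-\gamma^{\xi'}(y)\|\ge c\|\xi-\xi'\|\quad\text{for all }y.$$

We can thus choose a grid $\Xi$ of at least $c(\varepsilon/h)^{n-1}$ points $\xi$ whose functions $\gamma^\xi$ are everywhere at least $5h$ apart. Set $w^\xi(s):=(0,\,s_{2:n}-\gamma^\xi(s_1))$. The closed tubes $\{s:\|w^\xi(s)\|\le2h\}$, for $\xi\in\Xi$, are disjoint.

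**Step 3: the systems.** Let $\nu(w):=\max\{0,2h-\|w\|\}$. Let $P(w)$ clip each coordinate of $w$ to $[-\nu(w),\nu(w)]$, and let $\chi(w):=\min\{1,\nu(w)/h\}$.

Each coordinate of $P$ is the median of three $1$-Lipschitz functions, so $P$ is $1$-Lipschitz. If $\|w\|\le h$, then $P(w)=w$ and $\chi(w)=1$. If $\|w\|\ge2h$, then both vanish.

Given bits $(\omega_\xi)_{\xi\in\Xi}$, define

$$f(s,u):=A^0s+\alpha\lambda(u)b+\sum_{\xi\in\Xi}\Big[\big(A^{\omega_\xi}(\theta^\xi)-A^0\big)P(w^\xi)+\alpha\beta^{\omega_\xi}\zeta(\theta^\xi)\chi(w^\xi)b\Big], \tag{10}$$

where $\theta^\xi=\theta^\xi(s_1)$ and $w^\xi=w^\xi(s)$.

The term $A^0s$ acts only on the components $i<r$, and all other terms act only on the components $i\ge r$. Each bracket has Lipschitz constant at most

$$L'(1+C\varepsilon)+Ch+C\alpha+C\alpha/h\le L'+C\varepsilon,$$

which is at most $L$ for small $\varepsilon$. The brackets are supported in disjoint closed tubes, so their sum is locally $L$-Lipschitz, hence $L$-Lipschitz on $\mathbb R^n$. The bounds involving $M$ hold for small $\delta$. Assumption 2 holds because the input acts along $b$. Thus $f\in\mathcal F$.

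**Step 4: one episode.** Start at $x^\xi(0)$ and apply any input. Write $\omega=\omega_\xi$ and $v:=s-x^\xi$. As long as $\|v\|\le h/2$, we have

$$w^\xi(s)=(0,v_{2:n})+O(\varepsilon\|v\|),\qquad\theta^\xi(s_1)=t+O(\|v\|),$$

and in particular $\|w^\xi(s)\|\le h$. The first column of $A^\omega-A^0$ is zero, so (10) becomes

$$\dot v=A^\omega(t)v+\alpha\big(\lambda(u)+\beta^\omega\zeta(t)\big)b+O(\varepsilon\|v\|).$$

Grönwall's inequality gives $\|v\|\le C\alpha=C\varepsilon h<h/2$. The trajectory therefore stays in its own tube until time $T$, whatever the input.

Since $x_1^\xi(T)=0$, variation of constants and (9) give

$$y(T)=\alpha\Big(\Gamma^\omega(u)-\frac{\mu a}2+O(\varepsilon)\Big),\qquad\Gamma^\omega(u):=\int_0^T\big(|K^\omega|+K^\omega\lambda(u)\big)\,dt.$$

The integrand of $\Gamma^\omega$ is nonnegative. We now fix $\varepsilon$ so that all previous requirements hold and this $O(\varepsilon)$ term is at most $\mu a/4$ in absolute value. Then

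$$\alpha\Gamma^\omega(u)-3\delta\le y(T)\le\alpha\Gamma^\omega(u)-\delta. \tag{11}$$

Choosing $\lambda(u)=-1$ where $K^\omega\ge0$, and $\lambda(u)=1$ elsewhere, gives $\Gamma^\omega=0$. Since $\dot y=\rho+O(\varepsilon)>0$, this input keeps $y\le-\delta$ throughout the episode. Hence $x^\xi(0)$ is admissible for every choice of bits.

**Step 5: the learner must guess.** Draw the bits independently and uniformly, and let the first $|\Xi|$ episodes start at the different points $x^\xi(0)$.

Consider the episode for $\xi$. Earlier episodes never entered its tube. During $[0,a]$, we have $\theta^\xi\le a+Ch\le2a$ for small $\delta$, so its bracket in (10) vanishes. The input on $[0,a]$ is therefore independent of $\omega_\xi$.

If $\int_0^a\lambda(u)\ge0$, then (8) gives $\Gamma^0\ge\mu a$ for every continuation of the input. Otherwise, it gives $\Gamma^1\ge\mu a$ for every continuation. By (11), $y(T)\ge\delta>0$ with probability at least $1/2$.

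Averaging over the bits, some system (10) causes at least $|\Xi|/2$ violating episodes in expectation. Since $\varepsilon$ is fixed, $|\Xi|\ge c\,\delta^{-(n-1)}$. ∎

**Remark 1.** The systems (10) are control affine. Their input vector is constant, of size proportional to $\delta$, and may be revealed to the learner. The proof also applies if the learner is told $f(s,\cdot)$ at every state it visits.

### B. A Matching Learner

A packing argument as in Theorem 2 credits each failed episode with one new cube of side about $\delta$, which gives the bound $\delta^{-n}$. To gain a factor $\delta$, we must control trajectories that spend a long time in a few cubes. Such a trajectory nearly closes a loop. If the loop is far enough from the constraint, repeating its input is safe, and this requires no model.

**Lemma 5.** *If $n\ge3$, then $N(\delta)\le C\delta^{-(n-1)}$ for every $T>0$.*

*Proof.* Take $\mathcal G=\mathcal F$. Before each episode, the learner picks a consistent model and an input $\hat u$ whose predicted trajectory keeps $y\le-\delta$. Such a pair exists because $f$ is consistent. The learner follows $\hat u$, with one exception. At each sampling instant $t'$, it checks whether some earlier sampling instant $t$ of the episode satisfies

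$$H:=-\max_{[t,t']}y>0\quad\text{and}\quad\|s(t')-s(t)\|\le c_0H(t'-t), \tag{12}$$

where $c_0:=e^{-LT}/(2T)$. If so, it repeats the input applied on $[t,t')$ periodically until time $T$.

This repetition is safe. Let $\ell:=t'-t$. From time $t$ on, the curves $s(\cdot)$ and $s(\cdot+\ell)$ solve (1) with the same input, so they stay within $e^{LT}c_0H\ell$ of each other. Every time in $[t',T]$ is at most $T/\ell$ shifts away from $[t,t']$. Hence $y\le-H+Te^{LT}c_0H=-H/2$ on $[t',T]$.

Consider a violating episode $k$. Let $t_k$ be the first time at which $y=0$, and let $I_k:=[0,t_k]$. By the previous paragraph, (12) fails for all sampling instants in $I_k$. The learner thus follows $\hat u$ on $I_k$, and Lemma 3(i) gives $\delta\le C(\eta+\Delta_k(I_k))$. For small $c_*$, this implies $\Delta_k(I_k)\ge\eta$.

Let $m_k(h)$ be the measure of $\{t\in I_k:d_k(s(t))>h\}$, so that $\Delta_k(I_k)=\int_0^1m_k(h)\,dh$. Setting $h_0:=\eta/(2T)$ and using $m_k\le T$, we obtain

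$$\int_{h_0}^1m_k(h)\,dh\ge\frac\eta2. \tag{13}$$

Fix $h\in[h_0,1]$ and cover $\mathcal X$ by cubes of the grid $h\mathbb Z^n$. Once a cube has been visited during $I_k$, we have $d_{k'}\le h$ on that cube for all $k'>k$. Each cube therefore contributes to $m_k(h)$ for at most one violating episode.

For a cube $Q$ meeting $\mathcal X$, let $p:=\min_Q|s_1|$ and $q:=\min_Q|s_2|$. Both are multiples of $h$ and at most $S$. There are at most $Ch^{-(n-1)}$ cubes with $pq=0$, and each contributes at most $T$. By Lemma 6 below, every other cube contributes at most $Ch(pq)^{-6/7}$. Each pair $(p,q)$ corresponds to at most $Ch^{-(n-2)}$ cubes. Summing over violating episodes gives

$$\sum_km_k(h)\le Ch^{-(n-1)}+Ch^{-(n-3)}\Big(\sum_{1\le j\le S/h}(jh)^{-6/7}\Big)^2\le Ch^{-(n-1)},$$

because the inner sum is at most $C/h$. Since $n\ge3$, the integral of this bound over $[h_0,1]$ is at most $C\eta^{-(n-2)}$. By (13), there are at most $C\eta^{-(n-1)}$ violating episodes. ∎

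**Lemma 6.** *In the setting of this proof, let $h\in[h_0,1]$ and let $Q$ be a cube with $p,q\ge h$. A violating episode spends at most $Ch(pq)^{-6/7}$ time units in $Q$ during $I_k$.*

*Proof.* Call this time $t_Q$. At a visit to $Q$ during $I_k$, we have $y\le-p$ and $q\le|\dot y|\le2q$. We also have $|\ddot y|\le S$ almost everywhere.

Split $I_k$ into at most $C/q$ intervals of length at most $q/(2S)$. On an interval containing a visit, $y$ is monotone with speed at least $q/2$. The time spent in $Q$ during this interval is at most $2h/q$. Hence $t_Q\le Chq^{-2}$.

We now show that $t_Q\le Chp^{-3/2}$. If $q>\sqrt p$, this follows from the previous bound and $p\le S$. Otherwise, split $I_k$ into at most $C/\sqrt p$ intervals of length at most $c_1\sqrt p$, where $2c_1+Sc_1^2/2\le1/2$. By Taylor's formula, $y\le-p/2$ on any interval containing a visit.

Let $\sigma<\sigma'$ be two visits in one such interval, with $\sigma'-\sigma>2\eta$. Round them inwards to sampling instants $t<t'$. Since (12) fails,

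$$c_0\,\frac p2\,(\sigma'-\sigma-2\eta)\le\|s(t')-s(t)\|\le h+2S\eta.$$

As $\eta\le2Th$, all visits in one interval lie within $Ch/p$ of each other. This gives $t_Q\le Chp^{-3/2}$.

The geometric mean of the two bounds, with weights $3/7$ and $4/7$, proves the lemma. ∎

## V. Examples

### A. Dependence on the Relative Degree

Let $n>r$ and $\kappa\ge1$. In (3), we have $\varphi_n(0)\ge|\varphi_i(0)|$ and $\dot\varphi_n\ge|\dot\varphi_i|$ for every $i$. Hence $\|\varphi\|=\varphi_n=\kappa e^{Lt}$ and $\varphi_r=1-\kappa(e^{Lt}-1)$. Integrating $r-1$ times shows that $z=L\tau$ is the positive solution of

$$\kappa\sum_{j\ge1}\frac{z^j}{r(r+1)\cdots(r+j-1)}=1.$$

For $\kappa=1$, we find $L\tau\approx1.26$, $1.79$ and $2.32$ for $r=2$, $3$ and $4$. Bounding the series below by its first term and above by a geometric series gives

$$\frac{r}{(1+\kappa)L}\le\tau\le\frac{r}{\kappa L}. \tag{14}$$

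For fixed $L$ and $\kappa\ge1$, the horizon over which training can be free of violations thus grows linearly with the relative degree.

### B. Unrestricted Actuation of the Internal States

Let $n>r$ and drop Assumption 2. The resulting class contains $\mathcal F$ for every $\kappa$, and (14) shows that $\tau\to0$ as $\kappa\to\infty$. Lemma 4 then applies to every $T>0$. The proofs of Lemmas 3(i), 5 and 6 do not use Assumption 2. The minimax number of violating episodes for this larger class is therefore $\Theta(\delta^{-(n-1)})$ at every horizon.

### C. Long Episodes With Short Stopping Times

Let $r=2$ and fix $a>0$. Let $\mathcal G$ consist of the systems of $\mathcal F$ with two properties:

- braking gives $\ddot y\le-a$ whenever $\dot y>0$;
- $\dot y\le a\tau$ at every reachable pair that is viable with a positive margin.

From such a pair, braking makes $\dot y$ nonpositive within time $\tau$ and keeps it so. By Lemma 2, Theorem 2 applies to $\mathcal G$ for every episode length $T$. The shield protects every admissible initial state of the true system, including those that the worst-case stopping distance $\dot y^2/(2a)$ would exclude.

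## VI. Conclusion and Future Work

We determined the number of violations needed to learn a high relative degree constraint on a black-box system under Assumptions 1 and 2. Up to the horizon defined by (3), a shield prevents all violations and permits nearly optimal reward. Beyond it, under condition (4), the minimax number of violating episodes is $\Theta(\delta^{-(n-1)})$.

We have not proved that $\tau$ is exact when $n=r=2$, or when $n=r\ge3$ and $L<4$, although Theorem 1(a) and Theorem 2 hold there. We do not claim that the count $\delta^{-n}$ in Theorem 2 is optimal. Our learners use exact measurements and fast probes, and they optimize over all consistent models without regard to computation. Measurement noise, efficient implementations and simultaneous constraints remain open.

## Appendix

**Lemma 7.** *The function $\varphi_1$ of (3) has a unique positive zero $\tau$. It is positive on $(0,\tau)$ and negative on $(\tau,\infty)$. If (4) holds, then $\|\varphi(t)\|=\|\varphi_{2:n}(t)\|$ for all $t\ge0$.*

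*Proof.* The field $E$ is Lipschitz and $E(0)=0$, so $\varphi$ never vanishes. Hence $\varphi_r$ is strictly decreasing. If it stayed nonnegative, $\varphi_{r-1}$ would be positive and nondecreasing for $t>0$. We would then have $\dot\varphi_r\le-L\varphi_{r-1}(1)<0$ for all $t\ge1$, a contradiction.

Thus $\varphi_r$ is positive up to a single zero, and is negative and decreasing afterwards. The integral from $0$ of a function with this property has the same property on $(0,\infty)$. Applying this fact $r-1$ times proves the claims on $\varphi_1$.

If $n>r$, then $\varphi_n(0)\ge0=\varphi_1(0)$ and $\dot\varphi_n=L\|\varphi\|\ge|\dot\varphi_1|$. Hence $\varphi_n\ge|\varphi_1|$, as required.

Now let $n=r\ge3$ and $L\ge4$. We construct $\varphi$ explicitly and check that its norm is always attained by $p:=\varphi_{r-1}$ or $q:=\varphi_r$. Set

$$p_0:=\frac1{1+L},\qquad t_1:=\frac{\ln(1+L)}L,\qquad t_2:=t_1+\frac2{\sqrt L}\arctan\frac1{\sqrt L}.$$

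Both terms of $t_2$ decrease with $L$, so $t_2<0.87$.

On $[0,t_1]$, take $q=e^{-Lt}$ and $p=(1-e^{-Lt})/L$. Then $0\le p\le p_0\le q$, and $p=q=p_0$ at $t_1$.

On $[t_1,t_2]$, take the solution of $\ddot p=-Lp$ with $q=\dot p$. It satisfies

$$|q|\le p_0\le p\le p_0\sqrt{1+1/L}<1.12\,p_0,$$

and it ends at $(p,q)=(p_0,-p_0)$. On $[0,t_2]$, the other coordinates are iterated integrals of $p$. They are bounded by $0.87\cdot1.12\,p_0<p_0$.

For $t\ge t_2$, take $q=-p_0e^{L(t-t_2)}$ and obtain the other coordinates by integration. Downward induction on $i<r$ gives

$$|\varphi_i|\le p_0+\frac{p_0}{L}\big(e^{L(t-t_2)}-1\big)\le|q|.$$

On the three intervals, the norm of the constructed curve is $q$, $p$ and $-q$, respectively. The curve therefore solves (3), and it equals $\varphi$ by uniqueness. Since $r-1\ge2$, the claim follows. ∎

## References

[1] J.-B. Bouvier, K. Nagpal, and N. Mehr, "Learning to provably satisfy high relative degree constraints for black-box systems," arXiv:2407.20456, 2024.

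[2] J.-B. Bouvier, K. Nagpal, and N. Mehr, "POLICEd RL: Learning closed-loop robot control policies with provable satisfaction of hard constraints," in *Robotics: Science and Systems*, 2024.

[3] W. Xiao and C. Belta, "High-order control barrier functions," *IEEE Transactions on Automatic Control*, vol. 67, pp. 3655–3662, 2022.

[4] J. Breeden and D. Panagou, "High relative degree control barrier functions under input constraints," arXiv:2106.10345, 2021.

[5] L. Lanza, J. Köhler, D. Dennstädt, T. Berger, and K. Worthmann, "A model-free approach to control barrier functions for higher-order systems," arXiv:2606.04790, 2026.

[6] R. Ray, Y. Nakahira, and S. Kar, "Sample-optimal zero-violation safety for continuous control," arXiv:2403.06045, 2024.

[7] A. Capone et al., "Learning safe control via on-the-fly bandit exploration," arXiv:2506.10279, 2025.

[8] M. Prajapat, J. Köhler, M. N. Zeilinger, and A. Krause, "Safe and near-optimal control with online dynamics learning," arXiv:2509.16650, 2025.

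[9] A. W. Goodall and F. Belardinelli, "Safe reinforcement learning via recovery-based shielding with Gaussian process dynamics models," arXiv:2602.12444, 2026.

[10] V. Saligrama, "When can safe controllers adapt? Information before commitment," arXiv:2607.16895, 2026.

[11] N. V. Azbelev, "On limits of applicability of the theorem of Chaplygin on differential inequalities," *Matematicheskii Sbornik*, vol. 39(81), no. 2, pp. 161–178, 1956.

[12] M. Ornik, A. Israel, and U. Topcu, "Control-oriented learning on the fly," arXiv:1709.04889, 2017.

[13] O. Bastani, "Safe reinforcement learning with nonlinear dynamics via model predictive shielding," in *American Control Conference*, 2021.

[14] L. F. Yang, C. Ni, and M. Wang, "Learning to control in metric space with optimal regret," arXiv:1905.01576, 2019.

[15] L. Treven, J. Hübotter, B. Sukhija, F. Dörfler, and A. Krause, "Efficient exploration in continuous-time model-based reinforcement learning," arXiv:2310.19848, 2023.
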